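\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,enumerate,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{The Exact Delay--Cost Frontier of Wi-Fi Data Offloading over a Two-State Markov Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A mobile user who waits for Wi-Fi saves cellular cost and pays in delay. Zhou, Ye and Lee balanced the two by choosing the mean of an exponential deadline. We optimize over all causal ways of using the cellular link when Wi-Fi is absent. We keep their model: the channel is a two-state Markov chain, arrivals are Poisson, frame sizes are exponential and unobserved, and Wi-Fi alone can carry the load. We obtain the least mean delay at every offloading efficiency, and the largest utility for every preference, from one explicit sequence. The optimum is a backlog threshold, and every nondegenerate deadline is strictly worse. We then show that a fixed reduced cellular rate, which needs no knowledge of the backlog, has at most twice the optimal delay at the same efficiency. In the worst case over the parameters, no strategy that ignores the traffic has a smaller factor. Deadlines have no finite worst-case factor, whatever their distribution.
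\end{abstract}

\section{Introduction}
A terminal moving through a city can reach the cellular network almost everywhere, but it meets cheap Wi-Fi only from time to time. An offloading strategy decides what to do during the Wi-Fi outages. On-the-spot offloading turns to the cellular network at once and has the smallest delay. Pure offloading always waits and has the highest offloading efficiency, which is the share of traffic carried by Wi-Fi. Most users want something in between.

Zhou, Ye and Lee \cite{ZYL} proposed to pause at the start of each outage and to resume on the cellular link when a deadline expires. For an exponential deadline, they derived the mean delay and the efficiency. Their main conclusion is that each user preference has an optimal mean deadline. They find it by a search that relies on the utility having a single peak, which they observed numerically.

This is an optimum within a one-parameter family. It does not say what utility a terminal can reach. Nor does it say whether a deadline is a good choice for a terminal that should avoid real-time monitoring, which was the motivation in \cite{ZYL}.

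\subsection{Approach and contributions}
We answer both questions under the Markov assumptions of \cite{ZYL}, listed in Section~\ref{sec:model}. Our main tool is an identity, valid for every strategy, that writes a weighted sum of backlog and cellular traffic as an explicit constant plus nonnegative terms.

Theorem~\ref{thm:main} gives the exact frontier of delay and efficiency over all strategies, together with the optimal utility. The optimal strategy uses the cellular link exactly when the backlog exceeds a threshold. The threshold is read from a sequence that has a closed form in terms of one root of a cubic.

Theorem~\ref{thm:blind} determines the worst-case price of not monitoring the traffic. A constant reduced cellular rate has at most twice the optimal delay at equal efficiency. The constant $2$ cannot be lowered, even by strategies that use the whole channel history.

Theorem~\ref{thm:deadline} compares deadlines with these results. A deadline that is not identically $0$ or $\infty$ is never on the frontier, and the ratio of its delay to the optimum is unbounded over the parameters. The single-peak property also fails for some parameters.

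Section~\ref{sec:proc} describes the model and Section~\ref{sec:prices} derives the identity. Section~\ref{sec:prop} contains the three theorems, and Section~\ref{sec:app} applies them. Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:concl} concludes. Three longer arguments are in the appendices.

\section{Offloading procedure and model}\label{sec:proc}
The channel alternates between state $F$, in which Wi-Fi is available, and state $C$, in which only the cellular link is available. It leaves these states at rates $r_F$ and $r_C$. A period in $C$ is an \emph{outage}, and an outage together with the next Wi-Fi period is a \emph{cycle}. The fraction of time in $F$ is $R=r_C/(r_C+r_F)$.

\subsection{Offloading strategies}
Let $N(t)$ be the backlog in frames, including the frame in service. In state $F$ the terminal transmits at rate $\mu_2$. In state $C$ it transmits at rate $u(t)\mu_1$, where $\mu_1>0$. A \emph{strategy} is any rule that chooses $u(t)\in[0,1]$ from the past and present of the channel and the backlog, possibly at random. We use three families.
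\begin{enumerate}[1)]
\item A \emph{deadline strategy} draws, independently for each outage, a deadline $\tau\in[0,\infty]$ from a fixed distribution. It sets $u=0$ until the outage has lasted for time $\tau$, and $u=1$ afterwards.
\item The \emph{$K$-threshold strategy}, for $K=0,1,\dots$, sets $u=1$ if $N>K$ and $u=0$ otherwise. The case $K=0$ is on-the-spot offloading.
\item A \emph{throttled strategy} keeps $u$ constant.
\end{enumerate}
A strategy is \emph{queue-blind} if $u$ depends only on the channel history and on independent randomness. Deadline and throttled strategies are queue-blind.

\subsection{Utility function}
Let $D$ be the mean delay, $\eta$ the offloading efficiency, and $\hat D$ the mean delay of pure offloading. The utility defined in \cite{ZYL} is
\begin{equation}
U=1-aD/\hat D-(1-a)(1-\eta),
\end{equation}
where $a$ is the preference weight. Pure offloading is optimal for $a=0$, so we take $0<a\le1$.

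\subsection{Controlled queueing model}\label{sec:model}
All results use the following assumptions.
\begin{enumerate}[1)]
\item The channel is a stationary two-state Markov chain, and switching between links takes no time and costs nothing.
\item Frames arrive as a Poisson process of rate $\lambda$, independent of the channel.
\item Frame sizes are independent unit-mean exponential variables, which the strategy does not observe in advance.
\item The buffer is infinite and is served in order of arrival.
\item $\lambda<R\mu_2$, which is the condition for $\hat D$ to be finite.
\end{enumerate}

We start with an empty buffer. If all queues are driven by common Poisson clocks, the backlog of any strategy lies between those of on-the-spot and pure offloading. The latter is stable and has a geometric tail \cite{YN}. Hence the time averages used below have limit points, and all series below converge absolutely. If the averages of a strategy do not converge, our statements apply to each limit point.

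We count arrivals and capacities per cycle:
\[
\ell=\frac{\lambda}{r_F},\qquad \nu=\frac{\lambda}{r_C},\qquad
m=\frac{\mu_2}{r_F},\qquad \theta=\frac{\mu_1}{r_C}.
\]
Any positive values with $m>\ell+\nu$ can occur. We also write
\[
\Lambda=\ell+\nu,\qquad \delta=m-\Lambda>0,\qquad
w=m-\ell=\nu+\delta,\qquad V=\Lambda+\nu^2 .
\]
Thus $\delta$ is the spare Wi-Fi capacity per cycle, and $1-R=\nu/\Lambda$.

\section{Switching prices}\label{sec:prices}
We first express the utility through the law of the backlog. We then construct the prices of cellular traffic at which the best threshold changes.

\subsection{Balance equations}
Fix a strategy. Let $p_n$ and $q_n$ be the long-run probabilities of $N=n$, conditional on $F$ and on $C$ respectively. Let $b_n$ be the mean number per cycle of cellular completions that take the backlog from $n$ to $n-1$. Then $b_0=0$ and $0\le b_n\le\theta q_n$. Put $Z_n=\sum_{j\le n}(p_j-q_j)$. Equating the flows into and out of the sets $\{N\le n,F\}$ and $\{N\le n,C\}$ gives
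\begin{equation}\label{eq:cut}
mp_{n+1}-\ell p_n=Z_n=\nu q_n-b_{n+1},\qquad n\ge0 .
\end{equation}
Define
\[
M=\sum_n np_n,\qquad \psi=\sum_n b_n=\Lambda(1-\eta),\qquad
d=\nu-\psi,\qquad Y=\delta+\psi .
\]
Each of $\psi$, $d$ and $Y$ is determined by $\eta$. Summing \eqref{eq:cut}, first with weight $1$ and then with weight $n+1$, we get
\begin{gather}
mp_0=Y,\qquad \sum_n Z_n=d,\qquad \sum_n nq_n=M+d,\label{eq:first}\\
\delta M+\sum_n nb_n=\Lambda+\nu d=V-\nu\psi .\label{eq:cons}
\end{gather}
By Little's law,
\begin{equation}\label{eq:little}
\lambda D=M+\nu d/\Lambda .
\end{equation}
In particular $\lambda\hat D=V/\delta+\nu^2/\Lambda$, in agreement with \cite{ZYL}. The utility becomes
\begin{equation}\label{eq:kappa}
U=1-\frac{a}{\lambda\hat D}\Big(M+\kappa Y-\kappa\delta+\frac{\nu^2}{\Lambda}\Big),
\qquad
\kappa=\frac1\Lambda\Big(\frac{1-a}{a}\lambda\hat D-\nu\Big).
\end{equation}
Maximizing $U$ therefore means minimizing $M+\kappa Y$.

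\subsection{Price recursion}\label{sec:rec}
For $0<z\le1$ let
\[
\alpha=(1-z)(\theta/z-\nu),\qquad \beta=(1-z)(m/z-\ell).
\]
Both functions are convex, tend to infinity at $0$ and vanish at $1$. They are thus strictly decreasing where they are positive. On the interval where both exceed $1$, the product $(\alpha-1)(\beta-1)$ falls from $\infty$ to $0$. So there is exactly one $z\in(0,1)$ with
\begin{equation}\label{eq:root}
\alpha>1,\qquad\beta>1,\qquad 1/\alpha+1/\beta=1 .
\end{equation}
It depends continuously on $\theta$ and solves the cubic $(1-z)(\theta-\nu z)(m-\ell z)=z(\theta+m-\Lambda z)$. Fix this $z$, put $s=1-z$ and $X=\delta+\theta$, and set
\begin{equation}\label{eq:init}
\kappa_0=\frac{\theta s}{zX},\qquad \kappa_{-1}=\kappa_0-\frac{\alpha}{X},\qquad
c=m\kappa_0-\ell\kappa_{-1},\qquad \xi_0=0 .
\end{equation}
For $K\ge1$ define
\begin{equation}\label{eq:rec}
(1+\nu)\xi_K=\nu\xi_{K-1}+\kappa_{K-1},\qquad
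m\kappa_K=K+c+\ell\kappa_{K-1}+\nu\xi_K .
\end{equation}
We call the $\kappa_K$ the \emph{switching prices}. Since $\kappa_0$ and $c$ are positive, so are $\kappa_K$ and $\xi_K$ for all $K\ge1$.

The recursion has the particular solution $\kappa_K=(K+c)/\delta-V/\delta^2$, $\xi_K=\kappa_K-(1+\nu)/\delta$. Its characteristic polynomial is
\[
(m\rho-\ell)\big((1+\nu)\rho-\nu\big)-\nu\rho .
\]
This polynomial is positive at $0$ and $1$ and negative at $\nu/(1+\nu)$, so it has distinct roots $\rho_1,\rho_2\in(0,1)$. Hence
\begin{equation}\label{eq:closed}
\kappa_K=\frac{K+c}{\delta}-\frac{V}{\delta^2}+c_1\rho_1^K+c_2\rho_2^K,\qquad K\ge0,
\end{equation}
where $c_1$ and $c_2$ are fixed by $\kappa_0$ and $\kappa_1$.

\subsection{Cost identity}
Define two sequences on the integers by
\begin{align*}
x_i&=\frac1X\Big(i-\frac{1-z^i}{s}\Big)\quad(i\ge1), &x_{1-K}&=-\xi_K\quad(K\ge0),\\
y_i&=\frac1X\Big(i+\theta-\nu-\frac{1+(\alpha-1)z^i}{s}\Big)\quad(i\ge0), &y_{-K}&=-\kappa_K\quad(K\ge-1).
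\end{align*}
By \eqref{eq:init} and $\alpha/s=\theta/z-\nu$, the definitions agree where they overlap. Moreover,
\begin{equation}\label{eq:sign}
x_i<0\ \ (i\le0),\qquad x_1=0,\qquad x_i>0\ \ (i\ge2).
\end{equation}
Write $x^{\pm}=\max(\pm x,0)$. We claim that, for every integer $i$,
\begin{align}
\nu(x_{i+1}-x_i)-\theta(x_i^+-x_{i-1}^+)&=x_i-y_i,\label{eq:D1}\\
i+\ell y_{i+1}-my_i+\nu x_{i+1}-\theta x_i^+&=c.\label{eq:D2}
\end{align}
For $i\le0$ these are \eqref{eq:rec} and the definition of $c$. Next, the explicit formula for $x_i$ vanishes at $i=0$, so it equals $x_i^+$ for all $i\ge0$. For $i\ge1$, both sides of \eqref{eq:D1} then equal $(\nu-\theta+\alpha z^i/s)/X$. For $i\ge0$, the left side of \eqref{eq:D2} is a linear combination of $1$, $i$ and $z^i$. The coefficient of $i$ is $1-(\delta+\theta)/X=0$. The coefficient of $z^i$ is $z[(\alpha-1)\beta-\alpha]/(s^2X)$, which is zero by \eqref{eq:root}. So the left side keeps its value $c$ from $i=0$, and the claim holds.

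Shifts of this one pair of sequences now serve for all thresholds.

\begin{lemma}\label{lem:id}
For every strategy and every $K\ge-1$,
\begin{equation}\label{eq:id}
M+\kappa_KY=K+c+E_K,\qquad
E_K=\sum_{n\ge1}\big[(\theta q_n-b_n)x_{n-K}^++b_nx_{n-K}^-\big]\ge0 .
\end{equation}
\end{lemma}
\begin{IEEEproof}
Put $\bar x_n=x_{n-K}+\kappa_K$, $\bar y_n=y_{n-K}+\kappa_K$ and $H_n=\nu\bar x_{n+1}-\theta x_{n-K}^+$. Then $\bar y_0=0$ and $x_{-K}^+=0$. Equations \eqref{eq:D1} and \eqref{eq:D2} become
\[
H_{n+1}-H_n=\bar x_{n+1}-\bar y_{n+1},\qquad
m\bar y_n-\ell\bar y_{n+1}=n-K-c+\delta\kappa_K+H_n .
\]
Multiply the two equalities in \eqref{eq:cut} by $\bar y_{n+1}$ and $\bar x_{n+1}$ respectively, and sum over $n\ge0$:
\begin{align*}
\sum_n Z_n\bar y_{n+1}&=\sum_n p_n(m\bar y_n-\ell\bar y_{n+1})=M-K-c+\delta\kappa_K+\sum_n p_nH_n,\\
\sum_n Z_n\bar x_{n+1}&=\nu\sum_n q_n\bar x_{n+1}-\sum_n b_n\bar x_n=E_K-\kappa_K\psi+\sum_n q_nH_n .
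\end{align*}
Summation by parts gives $\sum_n Z_n(H_{n+1}-H_n)=\sum_n(q_n-p_n)H_n$. Subtracting the first line from the second therefore yields \eqref{eq:id}.
\end{IEEEproof}

\section{Properties of the offloading strategies}\label{sec:prop}
\subsection{Optimal mean delay and offloading efficiency}
Let $M_K,Y_K,\psi_K,\eta_K$ be the values for the $K$-threshold strategy. Let $D^*(\eta)$ be the least mean delay among all strategies with efficiency $\eta$.

\begin{theorem}\label{thm:main}
Under the assumptions of Section~\ref{sec:model}, the following hold.
\begin{enumerate}[(a)]
\item The prices $\kappa_K$ increase strictly to infinity, and
\begin{equation}\label{eq:vertex}
Y_K=\frac1{\kappa_K-\kappa_{K-1}},\qquad M_K=K+c-\kappa_KY_K .
\end{equation}
The efficiencies $\eta_K$ increase strictly to $1$.
\item The achievable efficiencies form the interval $[\eta_0,1]$. For $\eta_0\le\eta<1$ and $\psi=\Lambda(1-\eta)$,
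\begin{equation}\label{eq:frontier}
\lambda D^*(\eta)=\frac{\nu(\nu-\psi)}{\Lambda}+\max_{K\ge0}\big\{K+c-\kappa_K(\delta+\psi)\big\}.
\end{equation}
For $\eta_K\le\eta\le\eta_{K+1}$ this delay is attained with $u=0$ for $N\le K$, $u=1$ for $N\ge K+2$, and a constant $u$ at $N=K+1$.
\item For $0<a\le1$ and $\kappa$ as in \eqref{eq:kappa}, the threshold $K^*=\min\{K\ge0:\kappa_K\ge\kappa\}$ maximizes the utility over all strategies. The maximum is
\begin{equation}\label{eq:Ustar}
U^*=1-\frac{a}{\lambda\hat D}\Big(K^*+c-\kappa\delta+\frac{\nu^2}{\Lambda}
-\frac{\kappa_{K^*}-\kappa}{\kappa_{K^*}-\kappa_{K^*-1}}\Big).
\end{equation}
The utility of the $K$-threshold strategy increases up to $K^*$ and is nonincreasing afterwards.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
(a) The $K$-threshold strategy has $b_n=0$ for $n\le K$ and $b_n=\theta q_n>0$ for $n>K$. By \eqref{eq:sign}, it has $E_{K-1}=E_K=0$ and $E_{K+1}>0$. The two equalities and Lemma~\ref{lem:id} give \eqref{eq:vertex}, and hence $\kappa_K>\kappa_{K-1}$. The inequality gives $(\kappa_{K+1}-\kappa_K)Y_K>1$, that is, $Y_K>Y_{K+1}$. By \eqref{eq:closed}, $\kappa_K\to\infty$ and $Y_K\to\delta$.

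(b) On-the-spot offloading has the smallest backlog and so the largest $p_0$. By \eqref{eq:first}, every strategy has $Y\le Y_0$, that is, $\eta\ge\eta_0$. Lemma~\ref{lem:id} and \eqref{eq:little} show that the right side of \eqref{eq:frontier} is a lower bound.

To attain it, take a convex combination of the triples $(p,q,b)$ of thresholds $K$ and $K+1$. It satisfies \eqref{eq:cut} and has $E_K=0$. Consider the strategy in (b) with $u=b_{K+1}/(\theta q_{K+1})$ at $N=K+1$. Equations \eqref{eq:cut} are equivalent to the balance equations of its irreducible Markov chain, so the combination is its stationary law. These combinations cover $[\eta_K,\eta_{K+1}]$. Pure offloading gives $\eta=1$.

(c) If $K^*\ge1$, threshold $K^*$ minimizes both $M+\kappa_{K^*-1}Y$ and $M+\kappa_{K^*}Y$, and $\kappa$ lies between these two prices. If $K^*=0$, write $M+\kappa Y=(M+\kappa_0Y)-(\kappa_0-\kappa)Y$ and use $Y\le Y_0$. In both cases threshold $K^*$ minimizes $M+\kappa Y$, and \eqref{eq:kappa} gives \eqref{eq:Ustar}. Finally, thresholds $K$ and $K+1$ both have $E_K=0$, so
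\[
(M_{K+1}+\kappa Y_{K+1})-(M_K+\kappa Y_K)=(\kappa_K-\kappa)(Y_K-Y_{K+1}).
\]
This is negative exactly when $K<K^*$.
\end{IEEEproof}

\subsection{Queue-blind strategies}
Consider the throttled strategy $u\equiv\sigma/\theta$, where $0<\sigma\le\theta$. It is on-the-spot offloading with $\theta$ replaced by $\sigma$. In this subsection $z,s,\alpha,\beta$ refer to that system, and we put $k=z/(m-\ell z)$. Then
\[
1/\alpha=1-k/s,\qquad \sigma=z(\nu+\alpha/s),\qquad z/k-\delta-\nu z=\Lambda s .
\]
By \eqref{eq:init} and \eqref{eq:vertex}, $Y=(\delta+\sigma)/\alpha=(\delta+\nu z)(1-k/s)+z/s=\delta+\nu z+\Lambda k$. Since $z\ge wk$, it follows that
\begin{equation}\label{eq:thr1}
\psi=\nu z+\Lambda k,\qquad k\le\frac{\psi}{\Lambda+\nu w},\qquad
d+\ell k=\nu(s-k)=\frac{\nu s}{\alpha}>0 .
\end{equation}
Here $\sum_n nb_n=\sigma(M+d)$, so \eqref{eq:cons} reads
\begin{equation}\label{eq:thr2}
(\delta+\sigma)M=\Lambda+(\nu-\sigma)d .
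\end{equation}
Divide by $\alpha$, and use $\nu-\sigma=\nu s-z\alpha/s$ and $d=\nu s-\Lambda k$. This gives
\begin{equation}\label{eq:thr3}
YM=\Lambda\Big(1-\frac ks\Big)-\frac{dz}{s}+\frac{d\nu s}{\alpha}=\Lambda-\psi+d(d+\ell k).
\end{equation}
Appendix~\ref{app:lower} proves a bound of the same shape for an arbitrary strategy.

\begin{lemma}\label{lem:lower}
Let $A=Y/(m+w^2)$. Every strategy satisfies
\[
2YM\ge\Lambda-\psi+
\begin{cases}(d+\ell A)^2,&d>0,\\ \nu Y|d|/\Lambda,&d\le0.\end{cases}
\]
\end{lemma}

\begin{theorem}\label{thm:blind}
Under the assumptions of Section~\ref{sec:model}, the following hold.
\begin{enumerate}[(a)]
\item For every $\eta\in[\eta_0,1)$, some throttled strategy has efficiency $\eta$ and mean delay at most $2D^*(\eta)$. In particular, for every $0<a\le1$, some throttled strategy has $1-U\le2(1-U^*)$.
\item For every $L<2$ there are parameters and an $\eta\in[\eta_0,1)$ such that every queue-blind strategy with efficiency at least $\eta$ has $D>LD^*(\eta)$.
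\end{enumerate}
\end{theorem}
\begin{IEEEproof}
By \eqref{eq:thr1}, $\psi$ is continuous in $\sigma$. It is at most $\sigma$ and equals $\psi_0$ at $\sigma=\theta$, so it takes every value in $(0,\psi_0]$. Let $M$ and $M^*$ belong to a throttled and an optimal strategy with the same $\psi$. By \eqref{eq:little}, we must show that $M\le2M^*+\nu d/\Lambda$.

If $d\le0$, then \eqref{eq:thr1}, \eqref{eq:thr3} and Lemma~\ref{lem:lower} give $YM\le\Lambda-\psi\le2YM^*+\nu Yd/\Lambda$, as required.

If $d>0$, then $\psi<\nu$ and so $\psi(1+w)\le\Lambda+\nu w$. Hence
\[
\psi(m+w^2)=\psi(\Lambda+\nu w)+\delta\psi(1+w)\le Y(\Lambda+\nu w).
\]
By \eqref{eq:thr1}, $k\le A$. Thus $d(d+\ell k)\le(d+\ell A)^2$, and $M\le2M^*$.

Taking $\eta=\eta_{K^*}$ gives the statement on the utility. Part (b) is proved in Appendix~\ref{app:sharp}.
\end{IEEEproof}

\subsection{Deadline strategies}
The first two parts of the next theorem allow any deadline distribution, including a fixed deadline.

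\begin{theorem}\label{thm:deadline}
Under the assumptions of Section~\ref{sec:model}, the following hold.
\begin{enumerate}[(a)]
\item A deadline strategy with $\Pr\{\tau>0\}>0$ and $\Pr\{\tau<\infty\}>0$ has $D>D^*(\eta)$ at its own efficiency $\eta$. Hence $U<U^*$ for every $0<a\le1$.
\item For every finite $L$ there are parameters and an $\eta\in[\eta_0,1)$ such that every deadline strategy with efficiency at least $\eta$ has more than $L$ times the mean delay of a throttled strategy with efficiency $\eta$.
\item There are parameters and a weight $a$ for which the utility of the exponential deadline is not unimodal in its mean.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Under the hypothesis of (a), a positive fraction of the time is spent with $N=1$ after the deadline, and a positive fraction with $N=2$ before it. Thus $b_1>0$ and $b_2<\theta q_2$. By \eqref{eq:sign}, $E_K>0$ for every $K\ge0$. The maximum in \eqref{eq:frontier} is attained, so $D>D^*(\eta)$. Appendix~\ref{app:deadline} proves (b) with a cellular link much faster than Wi-Fi, and (c) with a slow cellular link.
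\end{IEEEproof}

\section{Applications}\label{sec:app}
\subsection{Computing the optimal threshold}
Given the rates and the weight $a$, Theorem~\ref{thm:main} yields the following procedure.
\begin{enumerate}[Step 1.]
\item Compute $\kappa$ from \eqref{eq:kappa} and $z$ from \eqref{eq:root}.
\item Compute $\kappa_0$ and $\kappa_1$ from \eqref{eq:init} and \eqref{eq:rec}, and from them the constants in \eqref{eq:closed}.
\item Find the first $K\ge0$ with $\kappa_K\ge\kappa$ by doubling and bisection.
\end{enumerate}
The last step evaluates \eqref{eq:closed} $O(\log(K^*+2))$ times. The prices do not depend on $a$. In operation, the terminal only compares its backlog with one stored integer.

\subsection{Performance in a vehicular example}
The example in \cite{ZYL} has $1/r_C=28.42$\,s, $1/r_F=12.57$\,s, and $(\lambda,\mu_1,\mu_2)=(800,1088,3050)$ frames/s. The following rounded values are for illustration and are not used in any proof.

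For $a=0.5$, the exponential deadline with the mean $55.5$\,s found in \cite{ZYL} has $\eta\approx0.70$, $D\approx27$\,s and $U\approx0.75$. At the same efficiency, throttling has a delay of about $25$\,s, and $D^*\approx18$\,s. The optimal threshold for this weight is $K^*\approx4.4\times10^4$ frames, with $U^*\approx0.79$. The simulations in \cite{ZYL} report a utility of $0.78$, so in this example they come close to the best possible value.

\section{Related works}\label{sec:related}
The closest work is \cite{ZYL} and its precursor \cite{ZYL19}, from which the model is taken. Yechiali and Naor \cite{YN} solved the uncontrolled queue in a two-state environment by means of a root of a cubic, and \eqref{eq:root} is that root. Mehmeti and Spyropoulos analyzed on-the-spot offloading \cite{MS13} and offloading with a deadline for each file \cite{MS17}. Our formulas for a throttled strategy are a rearrangement of the two-state solution.

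Threshold rules are familiar in this area. Cheng et al.\ \cite{Cheng} divert traffic to the cellular network when a Wi-Fi buffer is full. Cheung and Huang \cite{CH} prove a threshold structure for the transfer of one file over a finite horizon. Monotone control of a service rate goes back to Crabill \cite{Crabill}, and Bielecki and Kumar \cite{BK} found an explicit optimal inventory level for a fluid machine with Markov failures. Chen et al.\ \cite{Chen} obtain a delay--power curve whose vertices are threshold policies. The switching prices are indifference prices in the sense of Whittle \cite{Whittle}. The threshold form in Theorem~\ref{thm:main} is therefore to be expected. What we believe to be new is the explicit solution for the prices, the frontier and the utility.

Bergquist and Elmachtoub \cite{BE} prove worst-case guarantees for static against dynamic pricing in queues without a random environment. Their static policies use an occupancy cutoff and so are not queue-blind. Theorem~\ref{thm:blind} is a guarantee in the same spirit. The convexity argument in Appendix~\ref{app:sharp} follows Rolski's treatment of Ross's conjecture \cite{Rolski}.

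\section{Conclusion}\label{sec:concl}
In the Markov offloading model of \cite{ZYL}, one explicit sequence gives the whole delay--cost frontier and the best strategy for every preference. Ignoring the traffic costs a worst-case factor of exactly $2$ in delay. Throttling achieves this factor, while deadlines achieve no finite one. We have not determined the best constant for the utility loss in Theorem~\ref{thm:blind}(a). The analysis also leaves out switching costs and non-exponential outages.

\appendices
\section{Proof of Lemma~\ref{lem:lower}}\label{app:lower}
Put
\[
P_n=\sum_{j\le n}p_j,\qquad T_n=1-P_n,\qquad \Gamma_n=Y-mp_{n+1},\qquad
S=\sum_{n\ge0}\Gamma_n(T_n+T_{n+1}).
\]
We have $\sum_n(T_n+T_{n+1})=2M-T_0$ and $\sum_np_{n+1}(T_n+T_{n+1})=T_0^2$. Since $Y=mp_0$ and $mT_0=\Lambda-\psi$,
\begin{equation}\label{eq:S}
2YM=\Lambda-\psi+S .
\end{equation}
Summing \eqref{eq:cut} from $0$ to $n$ gives $wP_n-\Gamma_n=\nu(P_n-Z_n)-\sum_{j\le n+1}b_j$. As $P_n\ge Z_n$,
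\begin{equation}\label{eq:Gamma}
\Gamma_n=\delta P_n+\nu Z_n+\sum_{j\le n+1}b_j\ \ge\ wZ_n .
\end{equation}
By \eqref{eq:cut}, this inequality says that
\[
m(1+w)p_{n+1}\le Y+\ell wp_n .
\]
Let $\bar p_n$ solve the same recursion with equality and with $\bar p_0=p_0$. Then $p_n\le\bar p_n$. The sequence $\bar p_n$ decreases from $Y/m$ to the fixed point $A$. With $\bar Z_n=m\bar p_{n+1}-\ell\bar p_n$ we obtain
\begin{equation}\label{eq:Gbar}
p_n\le p_0,\qquad \Gamma_n\ge Y-m\bar p_{n+1}=w\bar Z_n\ge0 .
\end{equation}

\emph{Case $d>0$.} Let $W_n=\sum_{j<n}\bar Z_j$. This sequence increases from $0$ to $\infty$, because $\bar Z_n\to wA>0$. Telescoping gives $W_n=w\sum_{j\le n}\bar p_j-Y+\ell\bar p_n$. Since $w-Y=d$,
\[
wT_n\ge w\Big(1-\sum_{j\le n}\bar p_j\Big)=d+\ell\bar p_n-W_n\ge d+\ell A-W_n .
\]
So $wT_n\ge f(W_n)$, where $f(v)=(d+\ell A-v)^+$. The trapezoid rule overestimates the integral of a convex function. Together with \eqref{eq:Gbar}, this gives
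\[
S\ge\sum_n(W_{n+1}-W_n)\big[f(W_n)+f(W_{n+1})\big]\ge2\int_0^\infty f(v)\,dv=(d+\ell A)^2 .
\]

\emph{Case $d\le0$.} Consider an $n$ with $Z_n<0$. Then $mp_{n+1}\le\ell p_n\le\ell p_0$, so $\Gamma_n\ge Y(1-\ell/m)\ge Y\nu/\Lambda$. Also $T_n\ge-Z_n$, because $T_n+Z_n=\sum_{j>n}q_j$. All terms of $S$ are nonnegative, and $\sum_nZ_n^-\ge|d|$ by \eqref{eq:first}. Hence $S\ge\nu Y|d|/\Lambda$.

In both cases the lemma follows from \eqref{eq:S}.

\section{Proof of Theorem~\ref{thm:blind}(b)}\label{app:sharp}
\emph{A lower bound for queue-blind strategies.}
Let $\mu(t)$ be the offered service rate, equal to $\mu_2$ in $F$ and to $u(t)\mu_1$ in $C$. It is independent of the arrival times and the frame sizes. Let $\bar\mu$ be its long-run mean, passing to a subsequence if necessary.

By memorylessness, the mean unfinished work at time $t$ equals $E[N(t)]$. Let $I(r)$ be the work arriving in $(t-r,t]$. For $t\ge r_0$, the unfinished work is at least
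\[
\sup_{0\le r\le r_0}\Big(I(r)-\int_{t-r}^t\mu(v)\,dv\Big).
\]
This expression is convex in $\mu$, and the law of $I$ does not depend on $t$. Apply Jensen's inequality to the randomness of $\mu$ and to the average over $t$. The averaged integral converges to $\bar\mu r$, uniformly for $r\le r_0$. Letting $r_0\to\infty$ gives
\[
\lambda D\ge E\Big[\sup_{r\ge0}\big(I(r)-\bar\mu r\big)\Big]=\frac{\lambda}{\bar\mu-\lambda},
\]
where the last expression is the mean workload of an M/M/1 queue.

The cellular capacity offered per cycle is at most $\psi+\theta q_0$. Equation \eqref{eq:cut} at $n=0$ gives $q_0\le(1+\ell)p_0=(1+\ell)Y/m$. Therefore
\begin{equation}\label{eq:blind}
\lambda D\ge\frac{\Lambda}{Y\big(1+\theta(1+\ell)/m\big)} .
\end{equation}

\emph{An upper bound for the optimum.}
Take the strategy in Theorem~\ref{thm:main}(b), and write $M^*$ for its value of $M$. It has $b_j=0$ for $j\le K$. Using \eqref{eq:Gamma} and $Z_n\le\nu q_n$, we get
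\[
S\le2\delta M^*+2\nu^2+2\psi\sum_{n\ge K}T_n .
\]
The excess $(N-K-1)^+$ is served at the full rate whenever it is positive. Under common clocks it is thus at most the on-the-spot backlog, and $\sum_{n\ge K}T_n\le1+M_0$. If $\theta<\nu$, then \eqref{eq:thr2} gives $M_0\le V/\theta$. By \eqref{eq:S},
\begin{equation}\label{eq:optup}
M^*\le\frac{\Lambda/2+\nu^2}{\psi}+1+\frac V\theta .
\end{equation}

\emph{The parameters.}
Let $\ell=\nu=\varepsilon$, $\theta=\varepsilon^2$ and $\delta=\varepsilon^4$, and let $\varepsilon\to0$. On-the-spot offloading has $q_0\le(1+\ell)(\delta+\theta)/m\to0$, so $\psi_0=\theta(1-q_0)\sim\varepsilon^2$. The efficiency $\eta$ with $\psi=\varepsilon^3$ is therefore achievable. By \eqref{eq:little} and \eqref{eq:optup}, $\lambda D^*(\eta)\le(1+o(1))\varepsilon^{-2}$. A queue-blind strategy with efficiency at least $\eta$ has $Y\le\varepsilon^3+\varepsilon^4$. By \eqref{eq:blind}, it has $\lambda D\ge(2-o(1))\varepsilon^{-2}$, uniformly over such strategies.

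\section{Proof of Theorem~\ref{thm:deadline}(b) and (c)}\label{app:deadline}
Under a deadline strategy the system regenerates whenever it is empty in state $F$, so we may work in steady state. The channel changes state at constant rates. Hence the state at the end of a Wi-Fi period has the steady-state law conditional on $F$, and likewise for $C$.

\subsection{Unbounded delay ratio}
For $h\ge2$ take $\nu=\delta=h^3$, $\ell=h^4$ and $\theta=h^6$. Then $w=2\nu$ and $V\le3\theta$. By \eqref{eq:cons}, on-the-spot offloading has $\theta(M+d)\le V$, and so $d\le3$. The efficiency $\eta$ with $d=h^2$ therefore lies in $[\eta_0,1)$.

For a throttled strategy with this efficiency, \eqref{eq:thr1} gives $\ell k\le\ell/w=h/2$. Also $Y\ge h^3$ and $h^4\le\Lambda\le2h^4$. By \eqref{eq:little} and \eqref{eq:thr3}, it has $\lambda D\le5h$.

Now take any deadline strategy with $d\ge h^2$. Measure the age $t$ of an outage in units of $1/r_C$. Conditional on $C$, the density of being paused at age $t$ is $g(t)=e^{-t}\Pr\{r_C\tau>t\}$, and the mean backlog in that situation is $M+\nu t$. The time after the deadline contributes $\sum_nnb_n/\theta\le V/\theta\le3$ to $\sum_nnq_n$. By \eqref{eq:first},
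\[
M+d\le M+\nu\int_0^\infty tg(t)\,dt+3,
\qquad\text{so}\qquad
\int_0^\infty tg(t)\,dt\ge t_0^2,\quad t_0=\sqrt{\frac{h^2-3}{h^3}}\le1 .
\]
Since $g\le1$, it follows that $\int_{t_0}^\infty tg(t)\,dt\ge t_0^2/2$.

Conditional on $F$, let $\zeta$ be the age of the current Wi-Fi period in units of $1/r_F$. It is a unit exponential variable, independent of the state in which the last outage ended. Suppose that this outage ended in a pause at age $t$. The backlog is at least the number of arrivals since the outage began, minus the number of potential Wi-Fi completions. This difference has mean $\nu t-w\zeta=\nu(t-2\zeta)$. Therefore
\[
M\ge\nu\int_0^\infty g(t)\chi(t)\,dt,\qquad
\chi(t)=E[(t-2\zeta)^+]=t-2+2e^{-t/2}.
\]
The ratio $\chi(t)/t$ is increasing, and $\chi(t)\ge t^2/4-t^3/24\ge t^2/5$ for $t\le1$. Hence
\[
\lambda D\ge M\ge\nu\,\frac{t_0}{5}\cdot\frac{t_0^2}{2}=\frac{(1-o(1))\,h^{3/2}}{10}.
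\]
The ratio of this bound to $5h$ tends to infinity, which proves (b).

\subsection{Failure of the single peak}
Take $\ell=\nu=1$, $m=8$ and $a=30/89$. Then $\delta=6$, $V=3$, $\lambda\hat D=1$ and $\delta\kappa-\nu=1.9$. By \eqref{eq:cons},
\[
\delta(M+\kappa\psi)=V-\sum_n(n-1.9)b_n .
\]
So $U$ is an increasing affine function of $G_\theta=\theta^{-1}\sum_n(n-1.9)b_n$.

For an exponential deadline with mean $\bar\tau$, put $\gamma=r_C\bar\tau/(1+r_C\bar\tau)$. Let $\theta\to0$ with $\gamma$ fixed. The tails are uniformly geometric, and every limit point solves the balance equations with $\theta=0$. Hence the stationary law converges, together with its mean, to that of pure offloading with the timer still running.

In that limit $M=1/2$ and $p_0=3/4$. Conditional on $C$, the deadline has expired with probability $1-\gamma$. The backlog is then the sum of three independent terms: the backlog at the start of the outage, the arrivals before expiry, and the arrivals since expiry. The last two are geometric, with means $\gamma$ and $1$. Hence
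\[
G_\theta\to G(\gamma)=(1-\gamma)\Big[\frac32+\gamma-1.9\Big(1-\frac{3}{8(1+\gamma)}\Big)\Big].
\]
We have $G(0)=0.3125$, $G(0.03)<0.3121$ and $G(0.2)=0.315$. For all sufficiently small $\theta$, the utility at the middle one of these three deadlines is thus below its value at both others. This proves (c).

\begin{thebibliography}{99}
\bibitem{ZYL} X. Zhou, T. Ye, and T. T. Lee, ``Designing and analysis of a Wi-Fi data offloading strategy catering for the preference of mobile users,'' arXiv:2005.13195, 2020.
\bibitem{YN} U. Yechiali and P. Naor, ``Queuing problems with heterogeneous arrivals and service,'' \emph{Oper. Res.}, vol.~19, pp.~722--734, 1971.
\bibitem{ZYL19} X. Zhou, T. Ye, and T. T. Lee, ``The effect of mobility on delayed data offloading,'' arXiv:1903.11362, 2019.
\bibitem{MS13} F. Mehmeti and T. Spyropoulos, ``Performance analysis of `on-the-spot' mobile data offloading,'' in \emph{Proc. IEEE GLOBECOM}, 2013.
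\bibitem{MS17} F. Mehmeti and T. Spyropoulos, ``Performance modeling, analysis, and optimization of delayed mobile data offloading for mobile users,'' \emph{IEEE/ACM Trans. Netw.}, vol.~25, pp.~550--564, 2017.
\bibitem{Cheng} N. Cheng, N. Lu, N. Zhang, X. Shen, and J. W. Mark, ``Opportunistic WiFi offloading in vehicular environment: A queueing analysis,'' in \emph{Proc. IEEE GLOBECOM}, 2014, pp.~211--216.
\bibitem{CH} M. H. Cheung and J. Huang, ``DAWN: Delay-aware Wi-Fi offloading and network selection,'' arXiv:1502.07839, 2015.
\bibitem{Crabill} T. B. Crabill, ``Optimal control of a service facility with variable exponential service times and constant arrival rate,'' \emph{Management Sci.}, vol.~18, pp.~560--566, 1972.
\bibitem{BK} T. Bielecki and P. R. Kumar, ``Optimality of zero-inventory policies for unreliable manufacturing systems,'' \emph{Oper. Res.}, vol.~36, pp.~532--541, 1988.
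\bibitem{Chen} X. Chen, W. Chen, J. Lee, and N. B. Shroff, ``Delay-optimal buffer-aware scheduling with adaptive transmission,'' arXiv:1609.03260, 2016.
\bibitem{Whittle} P. Whittle, ``Restless bandits: Activity allocation in a changing world,'' \emph{J. Appl. Probab.}, vol.~25A, pp.~287--298, 1988.
\bibitem{BE} J. Bergquist and A. N. Elmachtoub, ``Static pricing guarantees for queueing systems,'' arXiv:2305.09168, 2023.
\bibitem{Rolski} T. Rolski, ``Queues with non-stationary input stream: Ross's conjecture,'' \emph{Adv. Appl. Probab.}, vol.~13, pp.~603--618, 1981.
\end{thebibliography}

\end{document}
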